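# Image Mediation Analysis without Ignorability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Image mediation analysis asks how much of the effect of an exposure passes through a brain image, and where. Its conclusions usually assume that every confounder has been measured. We determine exactly when spatial sparsity can replace this assumption. In the white-noise mediator model of Xu, Johnson, Heitzeg and Kang, we let hidden variables of any dimension confound the exposure, the image and the outcome. The outcome mechanism may be nonlinear, and the effects are confined to unknown sets of less than half the volume. We prove that the natural indirect effect is identified for all data distributions with a given image covariance if and only if that covariance satisfies an uncertainty principle. For stationary kernels with radially decreasing spectrum, the condition is the divergence of a logarithmic integral. For linear outcomes, we find the minimax rate up to logarithmic factors. We also construct confidence sets that are valid whether or not the effect is identified. They shrink to a point whenever the uncertainty principle holds, and their size is optimal up to logarithmic factors.

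*Keywords:* Spatially varying mediation effects; Unmeasured confounding; Uncertainty principle; Minimax rate.

## 1 Introduction

Mediation analysis splits the effect of an exposure into a part that passes through intermediate variables and a part that does not. In neuroimaging the intermediate variable is an entire image, and one also wants to locate the regions that carry the effect. Lindquist (2012) developed a functional version of the problem. Xu et al. (2023) introduced Bayesian Image Mediation Analysis (BIMA), in which an image is the sum of a sparse exposure effect, a smooth individual field and white noise. They proved posterior consistency under four ignorability assumptions and named unmeasured confounding as an important open problem. In their application, genotype, nutrition or stress could plausibly be related to parental education, brain activity and cognitive ability at once.

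The closest work on this problem is Xu, Yang and Kang (2024). They treat the individual fields as parameters on a finite grid and let them enter the outcome linearly through a sparse or low-rank coefficient. They prove identifiability under rank conditions. In the white-noise formulation, however, an individual field cannot be recovered from its one image. Other approaches use additional variables, such as proxies (Dukes et al., 2023) or instruments (Wang et al., 2026).

A separate literature removes confounding by exploiting many exposures or outcomes. Wang et al. (2017), Miao et al. (2023) and Tang et al. (2023) use unknown null variables to adjust for a confounder of finite dimension. Guo et al. (2022) require a dense factor structure, and Yuan and Qu (2024) use latent structure shared by several mediators. The individual field in BIMA has infinite rank, so conditions that compare the number of confounders with the number of null variables do not apply to it.

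We show that an uncertainty principle takes the place of these counting conditions.

1. The indirect effect is identified exactly when the reproducing kernel Hilbert space (RKHS) of the individual field contains no nonzero function of small support (Theorem 1). This allows a confounded exposure, a nonparametric outcome and unknown active regions.
2. For stationary kernels the boundary is explicit (Theorem 2). Squared exponential kernels give identification, and Matérn kernels do not.
3. For linear outcomes, one modulus determines both the minimax risk (Theorem 3) and the optimal size of confidence sets that do not presuppose identification (Theorem 4). Theorem 5 evaluates this modulus.

Several ideas are borrowed. The use of null variables as proxies comes from the papers above, and the removal of known proxy noise appears in Kuroki and Pearl (2014). Fulcher et al. (2020) showed that an indirect effect can remain identified under exposure–outcome confounding. Describing risks by a modulus goes back to Donoho and Liu (1991). Our lower bounds use moment matching (Lepski et al., 1999) and a hidden covariance spike (Berthet and Rigollet, 2013). Theorem 2 applies classical results of Beurling and Ingham. Estimates related to Theorem 5 appear in Nazarov et al. (2004) and Demanet and Townsend (2019).

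Section 2 presents the model. Section 3 treats identification, Section 4 treats estimation and inference, and Section 5 concludes. All proofs are in the Appendix.

## 2 Image Mediation with Hidden Confounders

### 2.1 General Notation

Let $\mathcal S=[0,1]^d$ with Lebesgue measure $\lambda$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal S)$, and $\|\cdot\|_{\rho,r}$ for the norm of the Sobolev space $W^{\rho,r}(\mathcal S)$. For a bounded positive semidefinite operator $K$, put
$$\|h\|_K=\sup\{\langle h,f\rangle:\langle f,Kf\rangle\le1\},\qquad \mathbb H_K=\{h:\|h\|_K<\infty\}.$$
The unit ball of $\mathbb H_K$ is the image of the unit ball of $L^2(\mathcal S)$ under $K^{1/2}$. We identify a kernel $\kappa$ with its integral operator, so that $\mathbb H_\kappa$ is its RKHS. We write $K+\epsilon^2$ for $K+\epsilon^2I$ and $\preceq$ for the semidefinite order. Positive constants $c,C$ may change from line to line.

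### 2.2 Spatially-Varying Coefficient Structural Equation Models

Let $X$ be a real exposure and $U$ a hidden variable with values in any measurable space. The individual field $\eta=\eta(U)$ takes values in $L^2(\mathcal S)$. Let $W$ be Gaussian white noise, so that $W(f)\sim\mathrm N(0,\|f\|^2)$. The potential image and potential outcome are
$$\mathcal M_{(x)}(f)=\langle\alpha x+\eta,f\rangle+W(f),\qquad f\in L^2(\mathcal S),\tag{1}$$
$$Y_{(x,\mathbf m)}=F(x,\mathbf m|_{\mathcal A},U).\tag{2}$$
Here $\alpha\in L^2(\mathcal S)$, $\mathcal A\subset\mathcal S$ is an unknown Borel set, and $F$ is any measurable function. The restriction $\mathbf m|_{\mathcal A}$ is the sequence of coefficients of $\mathbf m$ in an orthonormal basis of $L^2(\mathcal A)$.

We observe independent copies of $X$, $\mathcal M=\mathcal M_{(X)}$ and $Y=Y_{(X,\mathcal M)}$. The noise variance is the limiting mean square of the basis coefficients of one image, so we have scaled it to one.

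The model is called *linear* if $\mathbb EY^2<\infty$ and
$$Y_{(x,\mathbf m)}=\mathbf m(\beta)+G(x,U),\qquad \beta\in L^2(\mathcal A).\tag{3}$$
The Wiener-process form of BIMA is a special case, with the measured covariates placed in $U$ and their effect on the image absorbed into $\eta$.

### 2.3 Causal Mediation Analysis

The natural indirect effect among individuals with exposure $x$ is
$$\mathrm{NIE}(x,x')=\mathbb E\big[Y_{(x,\mathcal M_{(x)})}-Y_{(x,\mathcal M_{(x')})}\mid X=x\big],\tag{4}$$
whenever the expectation exists. If the exposure is randomized, this is the usual population NIE. In a linear model, the difference in (4) equals $(x-x')\theta$ for every individual, where
$$\mathcal E(s)=\alpha(s)\beta(s),\qquad\theta=\int_{\mathcal S}\mathcal E\,d\lambda .$$
The function $\mathcal E$ is the spatially varying mediation effect. Because $U$ may be dependent on $X$ and enters both (1) and (2), all four ignorability assumptions of BIMA may fail.

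## 3 Theoretical Properties

### 3.1 Notation and Assumptions

Fix $\tau\in(0,1/2)$.

**Assumption 1.**

(a) (Exogenous noise) $W$ is independent of $(X,U)$. Also $0<\mathrm{Var}X<\infty$ and $\mathbb E\|\eta\|^2<\infty$.

(b) (Sparsity) $\lambda(\alpha\ne0)\le\tau$ and $\lambda(\mathcal A)\le\tau$.

(c) (Overlap) For some $c_0>0$, $\mathrm{corr}^2(X,\langle\eta,f\rangle)\le1-c_0$ whenever $\langle\eta,f\rangle$ is nondegenerate.

Part (c) holds whenever $X$ is not a function of $\eta$, with $c_0=\mathbb E\,\mathrm{Var}(X\mid\eta)/\mathrm{Var}X$.

Let $Z^\circ$ denote the residual of a variable $Z$ after population least squares regression on $(1,X)$. Define functions $g_X,g_Y$ and an operator $K$ by
$$\langle g_X,f\rangle=\frac{\mathrm{Cov}\{X,\mathcal M(f)\}}{\mathrm{Var}X},\quad \langle g_Y,f\rangle=\mathrm{Cov}\{Y^\circ,\mathcal M(f)\},\quad \langle f,Kf\rangle=\mathrm{Var}\{\mathcal M(f)^\circ\}-\|f\|^2 .$$
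All three depend only on the law of the observed data. We use $g_Y$ only in linear models.

**Proposition 1.** Under Assumption 1, $K$ is the covariance operator of $\eta^\circ$, and $c_0\,\mathrm{Cov}(\eta)\preceq K\preceq\mathrm{Cov}(\eta)$. Moreover,
$$\|g_X-\alpha\|_K^2\le(c_0\mathrm{Var}X)^{-1},\qquad\text{and in a linear model}\qquad\|g_Y-\beta\|_K^2\le\mathrm{Var}Y .$$

Thus the confounding bias always lies in $\mathbb H_K$, and the observed law determines this space.

**Definition 1.** The operator $K$ satisfies the *uncertainty principle* if the only $h\in\mathbb H_K$ with $\lambda(h\neq0)\le2\tau$ is $h=0$.

### 3.2 Identifiability

**Theorem 1.** Let $K$ be a positive semidefinite trace-class operator.

(a) Suppose $K$ satisfies the uncertainty principle. Consider two models (1)–(2) that satisfy Assumption 1 and give the same observed law, with operator $K$. They have the same $\alpha$ and, for every $x'$, the same joint law of $(X,Y_{(X,\mathcal M_{(x')})})$. In particular, they have the same NIE. If both are linear, they have the same $\beta$ and $\mathcal E$.

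(b) Suppose $K$ does not satisfy the uncertainty principle. Then two Gaussian linear models with randomized exposure satisfy Assumption 1 and give the same observed law, with operator $K$, although one has $\theta=0$ and the other has $\theta>0$.

**Remark.** Under the hypotheses of (a), the direct and total effects need not be identified. If $U$ contains a copy of $X$, the mechanisms $G=\gamma x$ and $G=\gamma X$ produce the same data.

Now consider stationary kernels
$$\kappa(s,s')=\int_{\mathbb R^d}e^{i\xi\cdot(s-s')}e^{-2\omega(|\xi|)}\,d\xi .\tag{5}$$
We assume that $\omega$ is continuous and strictly increasing, that $\omega(0)=0$, and that $\int e^{-a\omega(|\xi|)}d\xi<\infty$ for some $a\in(0,2)$.

**Theorem 2.** The kernel (5) satisfies the uncertainty principle if and only if
$$\int_1^\infty\frac{\omega(t)}{t^2}\,dt=\infty .\tag{6}$$
If (6) holds, Theorem 1(a) applies whenever $\mathrm{Cov}(\eta)\preceq C\kappa$. If (6) fails, the coefficient functions in Theorem 1(b), with $K=\kappa$, can be taken smooth and supported in any given subcube.

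Hence infinite differentiability is not sufficient, as $\omega(t)=\sqrt t$ shows. Analyticity is not necessary, as $\omega(t)=t/\log(e+t)$ shows.

## 4 Estimation and Inference

### 4.1 Model representation and approximation

From now on the model is linear. The following quantity measures how large a sparse function can be while remaining close to a possible confounding bias:
$$\Delta_K(\epsilon)=\sup\big\{\|\psi\|:\ \lambda(\psi\ne0)\le2\tau,\ \|\psi\|_{K+\epsilon^2}\le1\big\}.\tag{7}$$

**Proposition 2.** A positive semidefinite trace-class operator $K$ satisfies the uncertainty principle if and only if $\Delta_K(\epsilon)\to0$ as $\epsilon\to0$.

**Definition 2 (Parameter space).** Fix an integer $\rho\ge1$ and a constant $A\ge1$. Let
$$\Theta=\{f:\|f\|_{\rho,\infty}\le A,\ \lambda(f\ne0)\le\tau\}.$$
Let $\mathcal P$ consist of the linear models satisfying Assumption 1 for which:

- $\alpha,\beta\in\Theta$;
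- $\mathrm{Var}X\ge1/A$ and $c_0\ge1/A$;
- $X$, $Y$ and $\|\eta\|_{\rho,2}$ have sub-Gaussian norms at most $A$.

For a kernel $\kappa$, let $\mathcal P_\kappa$ be the subclass with $K\preceq A\kappa$.

The case $\rho=1$ covers soft-thresholded smooth functions, which BIMA uses for its coefficients. By the Arzelà–Ascoli theorem and Fatou's lemma, $\Theta$ is compact in the uniform norm.

**Assumption 2.** The kernel $\kappa$ is nonzero and infinitely differentiable. There is $C_\kappa\ge1$ such that, for all small $\epsilon$, every $h$ with $\|h\|_\kappa\le1$ is uniformly within $\epsilon$ of a polynomial of degree at most $\{\log(1/\epsilon)\}^{C_\kappa}$.

Every nonzero real-analytic kernel satisfies both Assumption 2 and the uncertainty principle, because its RKHS unit ball consists of uniformly analytic functions. An example is the modified squared exponential kernel of BIMA.

Divide $\mathcal S$ into cubes of side $\ell$. Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree less than $\rho$ on each cube. Its range has an orthonormal basis $e_1,\dots,e_p$ with $p\asymp\ell^{-d}$. Put $\Pi\mathcal M_i=\sum_l\mathcal M_i(e_l)e_l$. For $\rho=1$ this is the image of voxel averages.

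Regress $\Pi\mathcal M_i$ and $Y_i$ on $(1,X_i)$, $i=1,\dots,n$. Let $\hat g_X$ be the slope of the first regression, and let $\hat g_Y$ be the sample covariance between the two residuals. Let $\hat K$ be the positive part of $\hat\Sigma-\Pi$, where $\hat\Sigma$ is the sample covariance of the image residuals. Set all three to zero if the $X_i$ are all equal.

### 4.2 Minimax rates

Let $\epsilon_n=n^{-\rho/(2\rho+d)}$ and $\ell=1/\lceil n^{1/(2\rho+d)}\rceil$. Define $\hat{\mathcal E}=\hat\alpha\hat\beta$ through measurable minimizers
$$\hat\alpha\in\arg\min_{f\in\Theta}\|\hat g_X-f\|_{\kappa+\epsilon_n^2},\qquad\hat\beta\in\arg\min_{f\in\Theta}\|\hat g_Y-f\|_{\kappa+\epsilon_n^2}.$$

**Theorem 3.** Suppose Assumption 2 holds and $A$ is sufficiently large. For all large $n$,
$$\frac{\Delta_\kappa(\epsilon_n)}{(\log n)^{C}}\ \le\ \inf_{\hat\theta}\sup_{\mathcal P_\kappa}\mathbb E|\hat\theta-\theta|\ \le\ \sup_{\mathcal P_\kappa}\mathbb E\|\hat{\mathcal E}-\mathcal E\|\ \le\ C\Delta_\kappa(\epsilon_n).$$
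The lower bound already holds among Gaussian models with randomized exposure.

The scalar indirect effect is therefore as hard to estimate as the whole mediation map, up to logarithmic factors. Since $\Delta_\kappa(\epsilon)\ge\epsilon$, uniform root-$n$ estimation is impossible even when $\kappa$ has rank one.

### 4.3 Confidence sets and sign consistency

An analyst may be unwilling to assume that the effect is identified. The next procedure uses no kernel. Let $\delta_n=n^{-\rho/(4\rho+d)}$ and $\ell=1/\lceil n^{1/(4\rho+d)}\rceil$, and define
$$\mathcal C_n=\big\{\alpha'\beta':\ \alpha',\beta'\in\Theta,\ \ \|\hat g_X-\alpha'\|_{\hat K+\delta_n^2}\le C_0,\ \ \|\hat g_Y-\beta'\|_{\hat K+\delta_n^2}\le C_0\big\}.$$

**Theorem 4.** (a) There are $C_0$ and $C$, depending only on $(A,\rho,d)$, such that
$$\inf_{\mathcal P}\ \mathbb P\big\{\mathcal E\in\mathcal C_n\ \text{ and }\ \mathrm{diam}(\mathcal C_n)\le C\Delta_K(\delta_n)\big\}\to1 .$$
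Here $K$ is the true operator and the diameter is taken in $L^2(\mathcal S)$.

(b) Suppose Assumption 2 holds and $A$ is sufficiently large. If intervals $I_n$ satisfy $\liminf_n\inf_{\mathcal P}\mathbb P(\theta\in I_n)>1/2$, then for all large $n$,
$$\sup_{\mathcal P_\kappa}\mathbb E\,\mathrm{length}(I_n)\ge\Delta_\kappa(\delta_n)/(\log n)^C .$$

On $\mathcal P_\kappa$ we have $\Delta_K\le\sqrt A\,\Delta_\kappa$. The interval spanned by the integrals of the members of $\mathcal C_n$ thus attains the bound in (b) up to logarithmic factors, without knowing $\kappa$.

Report a sign at a location $s$ if all members of $\mathcal C_n$ have that nonzero sign at $s$.

**Corollary 1 (Sign consistency).** With probability tending to one, uniformly over $\mathcal P$, every reported sign equals $\mathrm{sign}\,\mathcal E(s)$. If the true $K$ satisfies the uncertainty principle, then for each $t>0$, with probability tending to one, a sign is reported wherever $|\mathcal E(s)|\ge t$.

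### 4.4 Covariance kernel specifications

For a kernel (5), let $B=\omega^{-1}$ and
$$D(u)=B(u)+\frac{u}{\log\{e+u/B(u)\}} .$$
For $c>0$ and $\epsilon\le1/e$, put $R_c(\epsilon)=e^{-v}$, where $v$ is the smallest number in $[1,\infty)$ such that
$$\int_v^{\log(1/\epsilon)}\frac{du}{D(u)}\le c .$$

**Theorem 5.** Suppose $B(2u)\le C_BB(u)$ for $u\ge1$, and that either (i) $\inf_{u\ge1}B(u)/u>0$ or (ii) $B(u)/u\to0$. Then Assumption 2 holds, and for all small $\epsilon$,
$$cR_c(\epsilon)\le\Delta_\kappa(\epsilon)\le CR_C(\epsilon).$$

Theorems 2, 3 and 5 give the following rates. Here $b_n$ stays in a compact subset of $(0,\infty)$, and $a_n$ stays in a compact subset of $(0,1)$.

| $\omega(t)$ | Order of $D(u)$ | Minimax risk |
|---|---|---|
| $t^2$ (squared exponential) | $u/\log u$ | $n^{-\rho/(2\rho+d)}\exp(b_n\log n/\log\log n)$ |
| $t$ (Cauchy) | $u$ | $n^{-a_n\rho/(2\rho+d)}$ |
| $t/\log(e+t)$ | $u\log u$ | $\exp\{-(\log n)^{a_n}\}$ |
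| $t/\log^2(e+t)$ | $u\log^2u$ | bounded away from zero |

For the squared exponential kernel, unrestricted confounding leaves the usual nonparametric exponent $\rho/(2\rho+d)$ unchanged. Requiring intervals to remain valid without the kernel assumption lowers the exponent of their length to $\rho/(4\rho+d)$.

## 5 Conclusions

In the image mediation model, sparsity can replace ignorability exactly when the image covariance satisfies an uncertainty principle. For linear outcomes, a quantitative form of this principle gives the optimal precision of estimates and confidence sets.

The results have limits. The white noise must be exogenous variation in the mediator itself, as it is in BIMA, and measurement error is not covered. The sparsity bound is a substantive assumption. Our procedures involve nonconvex optimization and conservative constants, and we have not implemented them. Efficient computation and rates for nonlinear outcomes remain open.

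## A Proof

### A.1 Proof of Proposition 1

Let $h_X=\mathrm{Cov}(X,\eta)/\mathrm{Var}X$. Then $g_X=\alpha+h_X$ and $\mathcal M(f)^\circ=\langle\eta^\circ,f\rangle+W(f)$. The last two terms are independent, so $K=\mathrm{Cov}(\eta^\circ)$. Also,
$$\mathrm{Var}\langle\eta,f\rangle=\langle f,Kf\rangle+\langle h_X,f\rangle^2\,\mathrm{Var}X\le\langle f,Kf\rangle/c_0,$$
where the inequality is Assumption 1(c). This gives the operator inequalities and the bound on $g_X-\alpha$.

In a linear model, $Y^\circ-W(\beta)$ is a function of $(X,U)$. Hence
$$\langle g_Y-\beta,f\rangle=\mathrm{Cov}(Y^\circ,\langle\eta^\circ,f\rangle)\le(\mathrm{Var}Y)^{1/2}\langle f,Kf\rangle^{1/2}.\qquad\square$$

### A.2 Proof of Theorem 1

**Lemma 1.** Let $K$ be a trace-class covariance operator, let $\alpha,\beta^*\in L^2(\mathcal S)$, and suppose $\|h\|^2+\|h\|_K^2\le1$. There is a Gaussian linear model with coefficients $\alpha$ and $\beta=\beta^*+h$ in which:

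- $X\sim\mathrm N(0,1)$ is independent of $U$, and $\eta\sim\mathrm N(0,K)$;
- $Y-\mathcal M(\beta^*)$ is standard normal and independent of $(X,\mathcal M)$.

In particular, the observed law does not depend on $h$.

*Proof.* Write $\eta=\sum_j\mu_j^{1/2}Z_j\varphi_j$, where $(\mu_j,\varphi_j)$ are the eigenpairs of $K$ with $\mu_j>0$. Write $h=\sum_j\mu_j^{1/2}c_j\varphi_j$, so that $\sum_j c_j^2=\|h\|_K^2$. Let $U=(Z_0,Z_1,\dots)$ have independent standard normal entries, and set
$$G(x,U)=-\langle\alpha x+\eta,h\rangle-\sum_{j\ge1}c_jZ_j+bZ_0,\qquad b^2=1-\|h\|^2-\|h\|_K^2 .$$
Then $Y-\mathcal M(\beta^*)=W(h)-\sum_jc_jZ_j+bZ_0$ has variance one and is uncorrelated with $X$. Its covariance with $\mathcal M(f)$ is $\langle h,f\rangle-\langle h,f\rangle=0$. All variables are jointly Gaussian, which gives independence. $\square$

*Proof of (a).* By Proposition 1, the difference of the two functions $\alpha$ belongs to $\mathbb H_K$. It is nonzero on a set of measure at most $2\tau$, so it vanishes. The same argument applies to $\beta$ in linear models.

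For general outcomes, let $\mathcal A$ be the union of the two active sets. Put $N=\mathcal S\setminus\mathcal A$ and $\bar\alpha=\alpha1_{\mathcal A}$. If $u$ is orthogonal to $K^{1/2}L^2(N)$, then $K^{1/2}u$ vanishes on $N$. The uncertainty principle gives $K^{1/2}u=0$, so $u$ is orthogonal to $K^{1/2}\bar\alpha$. Thus $K^{1/2}\bar\alpha$ lies in the closure of $K^{1/2}L^2(N)$, and we may choose $w_k\in L^2(N)$ with $\|K^{1/2}(\bar\alpha-w_k)\|\to0$.

In either model, the observable variable $Z_k=\mathcal M(\bar\alpha-w_k)^\circ$ satisfies
$$Z_k=\langle\eta^\circ,\bar\alpha-w_k\rangle+W(\bar\alpha)-W(w_k).$$
The first term tends to zero in mean square. The last term is independent of $(X,U,W|_{\mathcal A})$, and hence of $(X,Y,\eta^\circ,W(\bar\alpha))$. For bounded measurable $\phi$ and real $t$, it follows that
$$e^{t^2\|w_k\|^2/2}\,\mathbb E\big[\phi(X,Y)e^{itZ_k}\big]\longrightarrow\mathbb E\big[\phi(X,Y)e^{itW(\bar\alpha)}\big].$$
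The left side is the same in both models. They therefore have the same law of $(X,Y,W(\bar\alpha))$.

On $\mathcal A$, the image $\mathcal M_{(x')}$ is obtained from $\mathcal M$ by shifting $W$ by $(x'-X)\bar\alpha$. The Cameron–Martin formula, applied conditionally on $(X,U)$, gives
$$\mathbb E\,\phi\big(X,Y_{(X,\mathcal M_{(x')})}\big)=\mathbb E\Big[\phi(X,Y)\exp\big\{(x'-X)W(\bar\alpha)-\tfrac12(x'-X)^2\|\bar\alpha\|^2\big\}\Big].$$
The right side is the same in both models.

*Proof of (b).* Take $h\ne0$ with $\lambda(h\ne0)\le2\tau$ and $\|h\|^2+\|h\|_K^2\le1$. Split $\{h\ne0\}$ into sets $S_0,S_1$ of equal measure. Put $\alpha=h1_{S_1}$ and $\beta^*=-h1_{S_0}$. Apply Lemma 1 once with $0$ and once with $h$. The two outcome coefficients are $-h1_{S_0}$ and $h1_{S_1}$, which give $\theta=0$ and $\theta=\|h1_{S_1}\|^2>0$. $\square$

### A.3 Proof of Theorem 2

We use the standard spectral description of $\mathbb H_\kappa$. Its elements are the restrictions to $\mathcal S$ of the real functions
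$$h(s)=\int e^{i\xi\cdot s}\hat h(\xi)\,d\xi,\qquad\text{with}\quad\|h\|_\kappa^2=\min\int|\hat h(\xi)|^2e^{2\omega(|\xi|)}d\xi<\infty,\tag{A.1}$$
where the minimum is over all such representations. Recall that $B=\omega^{-1}$. The next lemma is a truncated form of the construction of Ingham (1934).

**Lemma 2.** Let $Q\subset\mathcal S$ be a cube of side $4r$. Suppose $1\le v\le L\le\infty$, $v<\infty$ and $\int_v^Ldu/B(u)\le r/(e\sqrt d)$. There are a smooth $\psi\ge0$ supported in $Q$ and a function $h$ such that
$$\int\psi\,d\lambda=e^{-v},\qquad\|h\|_\kappa\le C,\qquad\|\psi-h\|\le Ce^{-L},$$
where $C$ depends only on $Q$.

*Proof.* Fix a smooth probability density $\chi$ supported in the concentric cube of side $2r$. For each integer $k\in[v+1,L]$, take the uniform distribution on $[-r_k,r_k]^d$, where $r_k=e\sqrt d/B(k)$. Let $\psi$ be $e^{-v}$ times the convolution of $\chi$ with all these distributions. Since $\sum_k r_k\le r$, it is well defined, smooth and supported in $Q$.

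The $k$th characteristic function has modulus at most $\sqrt d/(r_k|\xi|)$. This is at most $e^{-1}$ when $\omega(|\xi|)\ge k$. Counting such $k$ gives
$$|\hat\psi(\xi)|\le e^2|\hat\chi(\xi)|\,e^{-\min\{\omega(|\xi|),L\}} .$$
Take $\hat h=\hat\psi\,1\{\omega(|\xi|)\le L\}$, and apply (A.1) and Plancherel's identity. $\square$

By Tonelli's theorem, $\int_1^\infty du/B(u)=\int_0^\infty\{\omega(t)-1\}_+t^{-2}dt$. If (6) fails, Lemma 2 therefore applies with $L=\infty$ and large $v$. It gives a nonzero smooth $\psi\in\mathbb H_\kappa$ supported in any prescribed cube. Apply Lemma 1 with $\beta^*=0$ and with $\alpha=h$ a small multiple of $\psi$, and compare with the model in which $h$ is replaced by $0$. This proves the negative assertions.

Now suppose (6) holds. We use Beurling's theorem (Koosis, 1988, Section VII.B): *if a finite complex measure $\mu$ on $\mathbb R$ satisfies $\int_1^\infty t^{-2}\log|\mu|(\{|\xi|>t\})\,dt=-\infty$, and its Fourier transform vanishes on a set of positive measure, then $\mu=0$.*

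For $h$ as in (A.1), the Cauchy–Schwarz inequality gives
$$\int_{|\xi|>t}|\hat h|\,d\xi\le Ce^{-(1-a/2)\omega(t)} .$$
The restriction of $h$ to any line parallel to an axis is the Fourier transform of a measure with the same tail bound. By Beurling's theorem, the restriction either vanishes identically or has a null zero set. Fubini's theorem and induction on $d$ show that $h$ vanishes identically if it vanishes on a set of positive measure. Since $2\tau<1$, the uncertainty principle follows. Finally, $K\preceq\mathrm{Cov}(\eta)\preceq C\kappa$ implies $\mathbb H_K\subset\mathbb H_\kappa$. $\square$

### A.4 Proof of Proposition 2

The definitions give, for $t\ge1$,
$$\|h+f\|_{K+\epsilon^2}\le\|h\|_K+\|f\|/\epsilon,\qquad\epsilon\le\Delta_K(\epsilon)\le\Delta_K(t\epsilon)\le t\Delta_K(\epsilon).\tag{A.2}$$
For any $\psi$, the function $h=K(K+\epsilon^2)^{-1}\psi$ satisfies
$$\|h\|_K^2+\|\psi-h\|^2/\epsilon^2=\|\psi\|_{K+\epsilon^2}^2 .\tag{A.3}$$

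If $h$ violates the uncertainty principle, then $\Delta_K(\epsilon)\ge\|h\|/\|h\|_K$ for every $\epsilon$.

Conversely, suppose that $\psi_j$ is admissible in (7) for $\epsilon_j\to0$ and that $\|\psi_j\|\ge c$. The unit ball of $\mathbb H_K$ is compact in $L^2(\mathcal S)$. By (A.3), a subsequence of $\psi_j$ converges, in $L^2$ and almost everywhere, to a nonzero $h$ in this ball. Fatou's lemma gives $\lambda(h\ne0)\le2\tau$, so the uncertainty principle fails. $\square$

### A.5 Proof of the upper bounds and of Corollary 1

**Lemma 3.** Suppose $p/n$ is sufficiently small. Uniformly over $\mathcal P$, with probability at least $1-2e^{-p}$,
$$\|\hat g_X-g_X\|+\|\hat g_Y-g_Y\|\le C\big(\ell^\rho+\sqrt{p/n}\big),\qquad K\preceq2\hat K+Cr,\qquad\hat K\preceq2K+Cr,$$
where $r=\ell^{2\rho}+\sqrt{p/n}$ and $C=C(A,\rho,d)$.

*Proof.* The vector $(1,X,Y,\Pi\mathcal M)\in\mathbb R^{p+3}$ has bounded sub-Gaussian norm. With the stated probability, its sample second-moment matrix is within $C\sqrt{p/n}$ of its expectation in operator norm (Vershynin, 2012, Remark 5.40).

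Since $\mathrm{Var}X\ge1/A$, it follows that $\hat g_X$, $\hat g_Y$ and $\hat\Sigma-\Pi$ are within $C\sqrt{p/n}$ of $\Pi g_X$, $\Pi g_Y$ and $\Pi K\Pi$. Taking the positive part at most doubles the last error.

The Bramble–Hilbert inequality gives $\|f-\Pi f\|\le C\ell^\rho\|f\|_{\rho,2}$. We apply it to $g_X=\alpha+\mathrm{Cov}(X,\eta)/\mathrm{Var}X$ and $g_Y=\beta+\mathbb E(Y^\circ\eta)$, whose Sobolev norms are bounded. This proves the first assertion. It also gives $\mathbb E\|\eta^\circ-\Pi\eta^\circ\|^2\le C\ell^{2\rho}$, so that
$$\big|\langle f,Kf\rangle^{1/2}-\langle f,\Pi K\Pi f\rangle^{1/2}\big|\le C\ell^\rho\|f\| .$$
The two operator inequalities follow. $\square$

*Upper bound in Theorem 3.* Here $\ell^\rho\asymp\sqrt{p/n}\asymp\epsilon_n$. On the event of Lemma 3, Proposition 1 and (A.2) give
$$\|\hat g_X-\alpha\|_{\kappa+\epsilon_n^2}\le\sqrt A\,\|g_X-\alpha\|_K+\|\hat g_X-g_X\|/\epsilon_n\le C .$$
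By minimality, $\|\hat\alpha-\alpha\|_{\kappa+\epsilon_n^2}\le2C$. Since $\lambda(\hat\alpha\ne\alpha)\le2\tau$, definition (7) yields $\|\hat\alpha-\alpha\|\le2C\Delta_\kappa(\epsilon_n)$. The same argument applies to $\beta$, and
$$\Big|\int\hat{\mathcal E}\,d\lambda-\theta\Big|\le\|\hat{\mathcal E}-\mathcal E\|\le A\|\hat\alpha-\alpha\|+A\|\hat\beta-\beta\| .$$
The complementary event contributes at most $4A^2e^{-p}=o(\epsilon_n)$ to the risk, and $\epsilon_n\le\Delta_\kappa(\epsilon_n)$. $\square$

*Theorem 4(a).* Here $\ell^\rho\asymp\delta_n$ and $r\asymp\delta_n^2$. On the event of Lemma 3, the norms $\|\cdot\|_{\hat K+\delta_n^2}$ and $\|\cdot\|_{K+\delta_n^2}$ are equivalent with uniform constants. As above, $\hat g_X-\alpha$ and $\hat g_Y-\beta$ are bounded in the latter norm. Hence $\mathcal E\in\mathcal C_n$ if $C_0$ is large enough.

For any other feasible pair, $\alpha'-\alpha$ and $\beta'-\beta$ are bounded in $\|\cdot\|_{K+\delta_n^2}$. Each is nonzero on a set of measure at most $2\tau$. Their $L^2$ norms are therefore at most $C\Delta_K(\delta_n)$. $\square$

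*Corollary 1.* The first assertion holds whenever $\mathcal E\in\mathcal C_n$. The members of $\mathcal C_n$ share a Lipschitz constant, so their uniform diameter tends to zero with their $L^2$ diameter. The second assertion now follows from Theorem 4(a) and Proposition 2. $\square$

### A.6 Proof of the lower bounds

We use three inequalities for a polynomial $q$ of degree at most $k$ and a box $Q$.

- **(P1)** (Markov.) If all sides of $Q$ are at least $\ell$, then $\sup_Q|\partial_jq|\le2k^2\ell^{-1}\sup_Q|q|$.
- **(P2)** (Brudnyi and Ganzburg, 1973.) If $V\subset Q$ and $\lambda(V)\ge\gamma\lambda(Q)$, then $\sup_Q|q|\le(4d/\gamma)^k\sup_V|q|$.
- **(P3)** (Nazarov et al., 2001, Section 2.) On $\mathcal S$, $\lambda\{|q|\ge T_k(2\mu-1)t\}\le(\lambda\{|q|\ge t\})^\mu$ for $t>0$ and $\mu\ge1$. Here $T_k$ is the Chebyshev polynomial.

Let $1/\ell$ be a large integer, $\epsilon=\ell^\rho$ and $k=\lceil\{2\log(1/\epsilon)\}^{C_\kappa}\rceil$. Let $z_1,\dots,z_m$ be the points of $\ell\mathbb Z^d\cap\mathcal S$, and put $Q_j=\mathcal S\cap(z_j+[-\ell,\ell]^d)$. Almost every point lies in $2^d$ of these boxes. Take a smooth partition of unity $(\phi_j)$ on $\mathcal S$, with $\phi_j$ supported in $Q_j$ and $|\partial^\nu\phi_j|\le C\ell^{-|\nu|}$ for $|\nu|\le\rho$.

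The next lemma writes a nearly extremal confounding bias as a difference of two sparse functions plus many small bumps.

**Lemma 4.** Under Assumption 2, for small $\ell$ there are functions $\alpha,h,\psi_0,\psi_1,f_1,\dots,f_m$ such that:

1. $h=\psi_1-\psi_0+\sum_jf_j$ and $\langle\alpha,h\rangle\ge k^{-C}\Delta_\kappa(\epsilon)$;
2. $\|\alpha\|_{\rho,\infty}\le1$, $\lambda(\alpha\ne0)\le\tau$ and $\lambda(\psi_i\ne0)\le\tau-k^{-4}$;
3. $\|h\|_\kappa$, $\|\psi_i\|_{\rho,\infty}$ and $\|f_j\|_{\rho,\infty}$ are at most $k^{-10}$, and $|f_j|\le k^{-10}\epsilon\,1_{Q_j}$.

*Proof.* *Step 1: choice of $h$.* There are $h$ and a set $N$ with
$$\|h\|_\kappa\le1,\qquad\|h\|\ge\Delta_\kappa(\epsilon)/4,\qquad\|h1_N\|\le\epsilon,\qquad\lambda(N^c)\le2\tau .$$
If $\Delta_\kappa(\epsilon)\ge4\epsilon$, apply (A.3) to an admissible $\psi$ with $\|\psi\|\ge\Delta_\kappa(\epsilon)/2$, and take $N=\{\psi=0\}$. Otherwise, scale a fixed nonzero element of $\mathbb H_\kappa$ to have $L^2$ norm $\epsilon$.

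Smoothness of $\kappa$ gives $\|h\|_{\rho,\infty}\le C$. By Assumption 2, there is a polynomial $q$ of degree at most $k$ with $|h-q|\le\epsilon^2$.

*Step 2: choice of $\alpha$.* By (P1), $|q|$ is at least half its maximum on some subcube of side $(4dk^2)^{-1}$. Since $\|h\|\ge\epsilon/4$, after a change of sign we have $h\ge\|h\|/4$ on this subcube. Let $\alpha\ge0$ be a rescaled fixed bump on it with $\|\alpha\|_{\rho,\infty}=1$. Then $\langle\alpha,h\rangle\ge ck^{-2\rho-2d}\Delta_\kappa(\epsilon)$.

*Step 3: enlarging the set where $h$ is small.* Chebyshev's inequality gives $\lambda\{|q|\ge2k^2\epsilon\}\le2\tau+k^{-4}$. Apply (P3) with $\mu=1+k^{-2}$, noting that $T_k(1+2k^{-2})\le\cosh2<4$. Since $2\tau<1$, for large $k$ we obtain
$$\lambda\{|q|\ge8k^2\epsilon\}\le(2\tau+k^{-4})^{1+k^{-2}}\le2\tau-k^{-3}.$$
Thus $V=\{|h|\le9k^2\epsilon\}$ satisfies $\lambda(V^c)\le2\tau-k^{-3}$.

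*Step 4: the bumps.* Let $J=\{j:\lambda(V\cap Q_j)\ge k^{-4}\lambda(Q_j)\}$. For $j\in J$, let $q_j$ be the Taylor polynomial of $h$ at $z_j$ of degree $\rho-1$. On $Q_j$ we have $|\partial^\nu(h-q_j)|\le C\ell^{\rho-|\nu|}$ for $|\nu|\le\rho$. In particular, $|q_j|\le Ck^2\epsilon$ on $V\cap Q_j$. Applying (P2) and (P1) to $q_j$ gives
$$|\partial^\nu h|\le k^C\ell^{\rho-|\nu|}\quad\text{on }Q_j,\qquad|\nu|\le\rho .$$
Put $f_j=h\phi_j$ for $j\in J$, and $f_j=0$ otherwise. Leibniz's rule gives $|f_j|\le k^C\epsilon$ and $\|f_j\|_{\rho,\infty}\le k^C$.

*Step 5: the sparse functions.* The function $\psi=h-\sum_jf_j$ satisfies $\|\psi\|_{\rho,\infty}\le k^C$. It vanishes outside $\bigcup_{j\notin J}Q_j$, a set of measure at most
$$\lambda(V^c)+2^dk^{-4}\le2\tau-4k^{-4}.$$
Choose a hyperplane $s_1=t$ that bisects this set. Let $\chi(s_1)$ be a rescaled fixed smooth step, equal to $0$ for $s_1\le t-k^{-4}$ and to $1$ for $s_1\ge t+k^{-4}$. Then $\psi_1=\chi\psi$ and $\psi_0=(\chi-1)\psi$ have the required supports, and $\|\psi_i\|_{\rho,\infty}\le k^C$.

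Finally, multiply $h$, $\psi_0$, $\psi_1$ and all $f_j$ by a sufficiently large fixed power of $1/k$. $\square$

We record two consequences. Bounded overlap of the boxes gives
$$\Big\|\sum_jt_jf_j\Big\|^2\le Ck^{-20}\epsilon^2\ell^d\sum_jt_j^2 .\tag{A.4}$$
Next, suppose the $t_j$ are independent, with $|t_j|\le2k^7$ and $\mathbb P(t_j\ne0)\le k^{-5}$. Then, as $\ell\to0$,
$$\mathbb P\Big(\psi_i+\sum_jt_jf_j\in\Theta\Big)\to1,\qquad\mathrm{Var}\Big\langle\alpha,\sum_jt_jf_j\Big\rangle\le C\epsilon^2\ell^d=o\big(\langle\alpha,h\rangle^2\big).\tag{A.5}$$
For the first claim, the Sobolev norm is $O(k^{-3})$. The expected measure of the support of $\sum_jt_jf_j$ is at most $2^dk^{-5}$, so this measure exceeds $k^{-4}$ with probability at most $2^d/k$. The second claim uses $|\langle\alpha,f_j\rangle|\le Ck^{-10}\epsilon\ell^d$, $m\le(2/\ell)^d$ and $\langle\alpha,h\rangle\ge k^{-C}\epsilon$.

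All models below come from Lemma 1. A Gaussian field with the smooth kernel $\kappa$ has a sub-Gaussian Sobolev norm by Fernique's theorem. For large $A$, these models therefore satisfy the moment conditions of Definition 2.

*Lower bound in Theorem 3.* Take $\ell=1/\lceil n^{1/(2\rho+d)}\rceil$, so that $n\epsilon^2\ell^d\le1$.

By (P1), every univariate polynomial of degree at most $k$ satisfies $|q(1)-q(0)|\le k^{-5}\sup_{[-k^7,k^7]}|q|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-k^7,k^7]$, of total variation at most $k^{-5}$, such that $\int q\,d\mu=q(1)-q(0)$ for these polynomials.

Let $\pi_0$ be the normalized sum of $\mu^+$ and a unit mass at $0$. Let $\pi_1$ be the normalized sum of $\mu^-$ and a unit mass at $1$. These probability measures have the same first $k$ moments, and $\pi_i(\{i\})\ge1-k^{-5}$.

Under hypothesis $H_i$, draw the $t_j$ independently from $\pi_i$ and put $\beta^*=\psi_0-\sum_jt_jf_j$. Use Lemma 1 with $K=\kappa$ and
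$$H_0:\ \beta=\beta^*,\qquad\qquad H_1:\ \beta=\beta^*+h=\psi_1+\sum_j(1-t_j)f_j .$$
By (A.5), each prior gives $\mathcal P_\kappa$ probability tending to one. The prior means of $\theta$ differ by $\langle\alpha,h\rangle$, and both prior standard deviations are $o(\langle\alpha,h\rangle)$.

We now show that the two mixtures are asymptotically indistinguishable. The design $(X_i,\mathcal M_i)_{i\le n}$ has the same law under both and is independent of $t=(t_j)$. Given the design and $t$, the vector $(Y_i-\mathcal M_i(\psi_0))_{i\le n}$ is $\mathrm N(-Zt,I_n)$, where $Z_{ij}=\mathcal M_i(f_j)$.

The rows of $Z$ are independent centered Gaussian vectors. By (A.4), their covariance has norm at most $Ck^{-20}/n$. Since $m\le n$, we have $\|Z\|_{\rm op}\le Ck^{-10}\le k^{-7}$ with probability tending to one. On this event, the response vector has the law of
$$-Z(t+k^7N_m)+(I_n-k^{14}ZZ^\top)^{1/2}N_n,$$
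where $N_m$ and $N_n$ are independent standard normal vectors. It is therefore enough to compare the two laws of $k^{-7}t+N_m$.

The density of $\mathrm N(u,1)$ relative to $\mathrm N(0,1)$ is $\sum_{i\ge0}u^i\mathrm{He}_i/i!$, where the Hermite polynomials $\mathrm{He}_i$ are orthogonal with squared norms $i!$. We have $|k^{-7}t_j|\le1$, and the first $k$ moments agree. The total variation distance between the two laws is thus at most
$$m\Big(\sum_{i>k}1/i!\Big)^{1/2},$$
which tends to zero because $m\le(2e^k)^d$.

Suppose an estimator had error at most $\langle\alpha,h\rangle/4$ with probability at least $2/3$ throughout $\mathcal P_\kappa$. It would give a test between the mixtures whose error probabilities sum to at most $2/3+o(1)$. This is impossible for large $n$. Hence the minimax risk is at least $\langle\alpha,h\rangle/12$. By Lemma 4 and (A.2), this is at least $\Delta_\kappa(\epsilon_n)/(\log n)^C$. $\square$

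*Theorem 4(b).* Take $\ell=1/\lceil n^{1/(4\rho+d)}\rceil$, so that $n\epsilon^4\ell^d\le1$. Let $P_0\in\mathcal P_\kappa$ be the model of Lemma 1 with $K=\kappa$ and $\beta=\beta^*=\psi_0$.

For the alternative, let the $t_j$ be independent, equal to $k^5$ with probability $k^{-5}$ and to $0$ otherwise. Put $w=\sum_j(t_j-1)f_j$. Then $\mathbb Ew=0$, $\|w\|\le Ck^{-5}\epsilon$ and $\|w\|_{\rho,\infty}\le Ck^{-5}$. Use Lemma 1 with
$$K=\kappa+4w\otimes w,\qquad\beta^*=\psi_0,\qquad\beta=\psi_0+h+w=\psi_1+\sum_jt_jf_j .$$
This is allowed because $\|h+w\|_K\le k^{-10}+1/2$ and $\|h+w\|\to0$. By (A.5), with probability tending to one the model lies in $\mathcal P$ and has $\theta\ge\theta(P_0)+\langle\alpha,h\rangle/2$.

In all these models, $X$, $\mathcal M-\alpha X$ and $Y-\mathcal M(\psi_0)$ are independent. Only the law of the second changes, through a rank-one addition to its covariance $I+\kappa$. For Gaussian measures,
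$$\int\frac{d\mathrm N(0,I+v\otimes v)\,d\mathrm N(0,I+v'\otimes v')}{d\mathrm N(0,I)}=(1-\langle v,v'\rangle^2)^{-1/2}$$
when $|\langle v,v'\rangle|<1$, as a two-dimensional Gaussian integral shows. Let $w'$ be an independent copy of $w$ and put $S=\langle w,(I+\kappa)^{-1}w'\rangle$. Since $|S|\to0$ uniformly, the chi-squared divergence of the mixture from $P_0^n$ satisfies
$$1+\chi^2=\mathbb E(1-16S^2)^{-n/2}\le\mathbb E\,e^{16nS^2}.$$

Given $w'$, we have $S=\sum_j(t_j-1)\langle f_j,(I+\kappa)^{-1}w'\rangle$. By Hoeffding's lemma and the dual form of (A.4), $S$ is sub-Gaussian with variance proxy
$$\sigma^2\le Ck^{10}\cdot k^{-20}\epsilon^2\ell^d\|w'\|^2\le Ck^{-20}/n .$$
Thus $\mathbb E\,e^{16nS^2}\le(1-Ck^{-20})^{-1/2}\to1$, and the total variation distance tends to zero.

It follows that, under $P_0$, each of two events has limiting probability greater than $1/2$. The first is that $I_n$ contains $\theta(P_0)$. The second is that $I_n$ contains a point at least $\theta(P_0)+\langle\alpha,h\rangle/2$. They occur together with probability bounded away from zero. Hence $\mathbb E_{P_0}\mathrm{length}(I_n)\ge c\langle\alpha,h\rangle$, and Lemma 4 and (A.2) complete the proof. $\square$

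### A.7 Proof of Theorem 5

Put $L=\log(1/\epsilon)$. The expression defining $D$ is increasing in each of $u$ and $B(u)$, and homogeneous of degree one in the pair. Hence $D$ is increasing and $D(2u)\le CD(u)$ for $u\ge1$. Both $B$ and $D$ grow at most polynomially. In particular, $\kappa$ is smooth and $\int e^{-\omega(|\xi|)}d\xi<\infty$.

*Polynomial approximation.* Let $\|h\|_\kappa\le1$, and extend $h$ to $\mathbb R^d$ by (A.1). After dividing $h$ by a fixed constant, the Cauchy–Schwarz inequality gives $\int|\hat h|\le1$ and $\int_{|\xi|>B(2u)}|\hat h|\le e^{-u}$ for all $u\ge1$.

Discard the frequencies above $B(2u)$ and apply Taylor's theorem. On any cube $Q$ of side $\ell$, there is a polynomial $q$ of degree less than $k$ with
$$\sup_Q|h-q|\le e^{-u}+\{C_1\ell B(u)/k\}^k,\qquad C_1=e\sqrt d\,C_B .\tag{A.6}$$
Take $\ell=1$ and $k=\lceil C_2D(u)\rceil$ with $C_2$ large. Then $k/\{C_1B(u)\}\ge\{e+u/B(u)\}^{1/2}$, so the last term of (A.6) is at most $e^{-u}$. This proves Assumption 2.

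More generally, suppose the last term of (A.6) is at most $e^{-u}$, and $|h|\le e^{-u}$ on a fraction $\gamma$ of $Q$. Then (P2) gives
$$\sup_Q|h|\le5(4d/\gamma)^{k-1}e^{-u}.\tag{A.7}$$

*Upper bound.* Let $\psi$ be admissible in (7), and take $h$ from (A.3). Then $\|\psi\|\le\sup_{\mathcal S}|h|+\epsilon$ and $\|h1_{\{\psi=0\}}\|\le\epsilon$. Divide $h$ by a large fixed constant. By Chebyshev's inequality, we may assume that $|h|\le e^{-L}$ on a set $V\subset\mathcal S$ of measure at least $\gamma_0=(1-2\tau)/2$. Since $\epsilon\le R_C(\epsilon)$, it remains to show that $|h|\le CR_C(\epsilon)$ on $\mathcal S$.

In case (ii), apply (A.7) with $Q=\mathcal S$, $u=L$ and $k=\lceil C_2D(L)\rceil$. This gives $|h|\le e^{-v}$ with $v=L-CD(L)$. Since $D(L)=o(L)$, we have $v\ge L/2$ for large $L$. Therefore $\int_v^Ldu/D(u)\le CD(L)/D(L/2)$ is bounded, as required.

In case (i), we propagate the bound along a chain of cubes. Set
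$$\gamma=\min\{2^{-d}\gamma_0,(2C_B^2)^{-d}\},\qquad\Gamma=4d/\gamma,\qquad\ell(u)=c_1u/B(u).$$
Choose $c_1$ so small that $\ell(u)\le1$ for $u\ge1$ and $2c_1C_1\log\Gamma\le\Gamma^{-2}$. With $k=\lceil u/(2\log\Gamma)\rceil$ and $\ell=\ell(u)$, the last term of (A.6) is at most $\Gamma^{-2k}\le e^{-u}$. For $u\ge8$ and a cube $Q$ of side $\ell(u)$, (A.7) then gives
$$|h|\le e^{-u}\text{ on a fraction }\gamma\text{ of }Q\quad\Longrightarrow\quad|h|\le5e^{-u/2}\le e^{-u/4}\text{ on }Q.\tag{A.8}$$

Put $u_j=4^{-j}L$ and $\ell_j=\ell(u_j)$. While $u_j\ge8$, the doubling condition gives
$$\ell_{j+1}\le C_B^2\ell_j,\qquad\int_{u_{j+1}}^{u_j}\frac{du}{D(u)}\le C_B^2\ell_j/c_1 .\tag{A.9}$$
Cover $\mathcal S$ by at most $(2/\ell_0)^d$ subcubes of side $\ell_0$. The set $V$ occupies a fraction at least $\gamma$ of one of them, which we call $Q_0$.

Fix $s\in\mathcal S$. Given $Q_j$, move its center a distance $\ell_j/2$ toward $s$, stopping if $s$ is reached. Let $Q_{j+1}$ be the cube of side $\ell_{j+1}$ with this new center. The new center lies in $Q_j$, so $Q_j$ occupies a fraction at least $(2C_B^2)^{-d}$ of $Q_{j+1}$. By (A.8) and induction, $|h|\le e^{-u_{j+1}}$ on $Q_j$ whenever $u_j\ge8$. Moreover, $s\in Q_j$ once $\sum_{i\le j}\ell_i\ge2\sqrt d$.

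Let $C_3=2\sqrt d\,C_B^2/c_1$ and write $R_{C_3}(\epsilon)=e^{-v}$. If $v<8$, then $|h(s)|\le1\le e^8R_{C_3}(\epsilon)$. Otherwise $\int_v^Ldu/D(u)=C_3$, and we choose $j$ with $u_{j+1}<v\le u_j$. By (A.9), $s\in Q_j$ and $\int_{u_{j+1}}^Ldu/D(u)\le C_3+C_B^2/c_1$. Thus $|h(s)|\le e^{-u_{j+1}}\le R_C(\epsilon)$.

*Lower bound.* In case (i), $D\asymp B$ on $[1,\infty)$. For small $c$, apply Lemma 2 with $e^{-v}=R_c(\epsilon)$ and a cube of volume at most $2\tau$. By (A.2), the resulting function has $\|\psi\|_{\kappa+\epsilon^2}\le C$, while $\|\psi\|\ge R_c(\epsilon)$.

In case (ii), translate $\mathcal S$ so that its center is the origin. Set
$$b=B(L/4),\qquad k=\lceil D(L)/64\rceil,\qquad t=\frac b{4k},\qquad\Phi(s)=\Big\{1-\sum_{j=1}^d\frac{\sin^2(ts_j)}{dt^2}\Big\}^k .$$
Then $t\to0$, $k\to\infty$ and $k=o(L)$. Let $\Lambda=\log\{e+L/B(L)\}$. For large $L$,
$$k\le L/(16\Lambda),\qquad1/t\le C_B^2L/B(L)\le e^{2\Lambda}.$$
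It follows that $|\Phi|\le t^{-2k}\le e^{L/4}$ on $\mathbb R^d$. The frequencies of $\Phi$ have length at most $2tk=b/2$.

Fix a real Schwartz function $\chi_0$ that is at least $1$ on $\mathcal S$ and whose Fourier transform is supported in the unit ball. For large $L$, the Fourier transform of $h=\Phi\chi_0$ is supported where $\omega(|\xi|)\le L/4$. Thus (A.1) gives $\|h\|_\kappa\le Ce^{L/2}$. On $\mathcal S$ we have
$$(1-|s|^2/d)^k\le\Phi(s)\le e^{-k|s|^2/(2d)} .$$
Let $\psi=h\,1\{|s|\le r\}$, where the ball lies in $\mathcal S$ and has volume at most $2\tau$. Then $\|\psi\|\ge ck^{-d/4}$, and (A.2) gives
$$\|\psi\|_{\kappa+\epsilon^2}\le Ce^{L/2}+Ce^{L-kr^2/(2d)}\le Ce^{L-kr^2/(2d)} .$$
Therefore $\Delta_\kappa(\epsilon)\ge e^{-L+cD(L)}$ for large $L$. Since $D$ is increasing, the right side is at least $R_c(\epsilon)$. $\square$
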